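# How Close to Nash Can an Offline Preference Loss Get?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference methods such as DPO, IPO and SLiC minimize a scalar loss of the log-likelihood margin between two responses. The Nash policy of the preference game is usually considered out of reach for this family. We determine how close the best loss in the family comes, under arbitrary preferences. Suppose that opponents have density at most $C$ relative to the data, and that no response has data probability above $\theta$. Then the best win rate that a loss can guarantee is $\frac12-\Theta(\min\{1,\sqrt{C\theta\log C}\})$, against $\frac12$ for the Nash policy. In particular, on diffuse data there is a smooth loss all of whose near-minimizers are approximate Nash policies. The remaining gap comes from a symmetry under label reversal that every loss has. For convex losses the answer is $\Theta(\log^2C/C)$, however diffuse the data. This is attained by label-smoothed DPO, and exceeds the guarantee of not training at all by only a factor of order $\log^2 C$.

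## 1 Introduction

Methods for learning from pairwise preferences pursue one of two targets. Reward-based methods posit a score that explains the comparisons, and seek a policy with a high score. Game-theoretic methods allow arbitrary, possibly cyclic, preferences. They seek a Nash policy, which wins at least half the time against every opponent (Dudík et al., 2015; Munos et al., 2024; Swamy et al., 2024). The second target is normally reached by self-play. Offline methods such as DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) and SLiC (Zhao et al., 2023) solve just one minimization problem on a fixed dataset.

Agarwal, Dann and Marinov (2025) treat these offline methods as a single family, indexed by a loss $\ell$ and a base policy $\mu$. They set the Nash policy aside as unattainable, citing a counterexample of Swamy et al. (2024) for DPO. They adopt a benchmark that depends on the loss, and find that more curved losses approach their own benchmark faster.

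Their framework allows any loss, whereas the counterexample concerns one. We therefore ask how much the choice of $\ell$ can achieve when all losses are held to the Nash benchmark. Our contributions, summarized in Table 1, are as follows.

1. We construct a smooth, bounded loss whose near-minimizers are approximate Nash policies whenever the data distribution is diffuse. The loss does not depend on the preferences or on the number of responses.
2. We prove a lower bound, valid for every loss and base policy, that matches this guarantee up to a constant factor in the gap.
3. We find the best guarantee over convex losses, again up to a constant factor. It tends to zero as the set of opponents grows.

| Method | Guaranteed win rate against all $C$-covered opponents |
|---|---|
| No training | $1/(2C)$ |
| Best convex loss | $\Theta(\log^2C/C)$ |
| Best loss | $\frac12-\Theta(\min\{1,\sqrt{C\theta\log C}\})$ |
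| Nash policy | $\frac12$ |

*Table 1: Worst-case guarantees over all preferences and all data distributions with atoms of size at most $\theta$, for $C$ above an absolute constant.*

## 2 Problem Setup

**Preference-based learning.** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite. A sample consists of $x\sim D_x$, independent responses $y,y'\sim D_y(\cdot|x)$, and a label $\omega\in\{\pm1\}$, which is $1$ when $y$ is preferred. We write
$$A_x(y,y')=\mathbb E[\omega\mid x,y,y'].$$
Our only assumption on preferences is that $A_x(y,y')=-A_x(y',y)$. We extend $A_x$, and other matrices, bilinearly to measures.

Let $\ell:[-\mathfrak R,\mathfrak R]\to[0,\infty)$ be a loss, where $\mathfrak R=\infty$ means that the domain is $\mathbb R$. We take $D_y$ and the base policy $\mu$ to be positive. The population objective of Agarwal et al. (2025) is
$$L_\mu(\pi)=\mathbb E\,\ell\big(\omega\cdot\omega^{\pi,\mu}(x,y,y')\big),\qquad
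\omega^{\pi,\mu}=\log\frac{\pi(y|x)}{\mu(y|x)}-\log\frac{\pi(y'|x)}{\mu(y'|x)}.\tag{1}$$

**Choice of policy class.** To isolate the role of the loss, we use the class $\Pi_{\mathfrak R}$ of all positive policies with $|\omega^{\pi,\mu}|\le\mathfrak R$. A policy in this class is an *$\epsilon$-minimizer* if its loss is within $\epsilon$ of the infimum over the class.

**Existing offline methods.** DPO and IPO use the logistic and squared losses with $\mu=\pi_{\rm ref}$. SLiC uses the hinge loss with $\mu\equiv1$, together with a regularizer. GPO (Tang et al., 2024) allows a general convex loss. The choice $\mu=D_y$ describes data sampled from the reference policy.

## 3 Analysis Framework and Main Results

### 3.1 Analysis Framework

**Performance criterion.** Offline data say little about responses that are almost never sampled, and covering the Nash policy alone does not make it learnable (Huang et al., 2024). We therefore compete against *$C$-covered* opponents, meaning distributions $\nu\le C\,D_y(\cdot|x)$. Define the exploitability and the worst-case win rate by
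$$\mathrm{Ex}_C(\pi)=\mathbb E_x\max_{\nu\le CD_y(\cdot|x)}A_x\big(\nu,\pi(\cdot|x)\big),\qquad W_C(\pi)=\frac{1-\mathrm{Ex}_C(\pi)}2 .$$
By the minimax theorem, the game between covered policies has a Nash policy, and it has $W_C=\frac12$. No policy does better when $A=0$. The data policy has $W_C(D_y)\ge1/(2C)$, because $D_y\ge\nu/C$ and $\nu$ ties with itself.

**A symmetry of every loss.** Define the *mirror* of $\pi$ by $\pi^\dagger\propto\mu^2/\pi$. Then $\omega^{\pi^\dagger,\mu}=-\omega^{\pi,\mu}$. Consequently, for every loss,
$$\pi\text{ is an $\epsilon$-minimizer under }A\iff\pi^\dagger\text{ is an $\epsilon$-minimizer under }-A.\tag{2}$$
This already rules out exact recovery. In rock-paper-scissors the Nash policy is uniform under both $A$ and $-A$, but $\pi$ and $\pi^\dagger$ are both uniform only if $\mu$ is. The cost of this conflict turns out to depend on the size of the atoms of the data.

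**Assumption 3.1** (Diffuse data). For all $x,y$, we have $D_y(y|x)\le\theta$.

### 3.2 Main Results

Below, $K$, $c$ and $C_0$ are positive absolute constants, as are the constants hidden in asymptotic notation.

**Theorem 3.2** (A loss that finds Nash policies). *For all $C\ge2$ and $\theta\in(0,\frac12]$ there is a smooth loss $\ell:[-\mathfrak R,\mathfrak R]\to[0,1]$, with $\mathfrak R=5\log(1/\theta)$, that depends only on $C$ and $\theta$ and has the following property. Under Assumption 3.1 and with $\mu=D_y$, every $\epsilon$-minimizer $\pi$ satisfies*
$$W_C(\pi)\ \ge\ \frac12-K\sqrt{C\theta\log C}-K\theta^{-36}\epsilon .$$

**Theorem 3.3** (No loss does better). *For all $C\ge18$ and $\theta\in(0,1]$ there is a single-prompt data distribution satisfying Assumption 3.1 with the following property. For every base policy there is a preference matrix $A$ such that, for every loss and every $\epsilon>0$, under one of $A$ and $-A$ some $\epsilon$-minimizer satisfies*
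$$W_C(\pi)\ \le\ \frac12-c\min\big\{1,\sqrt{C\theta\log C}\big\}.$$
*If minimizers exist, the same holds for $\epsilon=0$.*

**Theorem 3.4** (Convex losses). *Let $C\ge C_0$ and $\mu=D_y$.*

*(a) For every continuous convex loss and every $\theta>0$, there is an instance with uniform $D_y$, satisfying Assumption 3.1, on which some minimizer has $W_C(\pi)\le K\log^2C/C$.*

*(b) Let $\kappa=120/\log^2C$ and $\ell(z)=(1-\kappa)\log(1+e^{-z})+\kappa\log(1+e^{z})$ on $\mathbb R$. On every instance, the minimizer has $W_C(\pi)\ge c\log^2C/C$.*

**Remark 3.5** (Choice of loss function). Strong convexity is the sufficient condition that Agarwal et al. (2025) give for their curvature assumption. It helps a method reach its own benchmark. Theorem 3.4 shows that, without realizability, convexity can also force the resulting policy to lose almost every comparison to a covered opponent. Tuning the temperature, the margin or the range does not prevent this. For strictly convex losses the minimizer in part (a) is unique. The loss in part (b) is conservative DPO (Mitchell, 2023).

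**Remark 3.6** (Choice of base policy). Theorem 3.3 allows $\mu$ to be chosen with full knowledge of $D_y$. The data in Theorem 3.4(a) are uniform, so that result also covers $\mu\equiv1$.

**Remark 3.7** (Effect of constraints). Consider empirical minimization of the loss of Theorem 3.2 over a finite class $\Pi\subseteq\Pi_{\mathfrak R}$, using $n$ samples. By Hoeffding's inequality, with probability $1-\delta$ the theorem applies with
$$\epsilon=\min_\Pi L_\mu-\inf_{\Pi_{\mathfrak R}}L_\mu+\sqrt{2\log(2|\Pi|/\delta)/n}.$$
Any upper bound on the atoms may serve as $\theta$, and we have not optimized the exponent 36. Our negative results concern objective (1), without a cross-entropy regularizer.

**Remark 3.8** (Connections with prior results). The closest result is the three-response example of Swamy et al. (2024), in which DPO and reward-based RLHF miss the Nash policy. Particular losses have since been studied through their Borda ranking (Siththaranjan et al., 2024), their utility distortion (Gölz et al., 2025), their dependence on sampling (Chen et al., 2026), and voting axioms (Holliday et al., 2026).

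Convex losses are known to be inconsistent for ranking (Duchi et al., 2010). They also violate Pareto optimality over restricted reward classes (Ge et al., 2024; Hollender and Kraiczy, 2026). Nonconvex losses have been designed to imitate the Kemeny and Copeland rankings (Lanctot et al., 2024; An et al., 2026). IPO reaches a regularized Nash policy when its data are resampled on-policy (Calandriello et al., 2024).

To our knowledge, no earlier work obtains approximate Nash policies from one minimization of (1) on fixed data. We also know of no earlier determination of the best win rate over all losses or over all convex losses.

## 4 Analysis

The proof of Theorem 3.2 has three steps. We first show that diffuse data admit a score vector that is good for $A$ and whose negative is good for $-A$, as (2) requires. We then design a pairwise objective whose near-minimizers describe the game accurately. Finally, we encode these descriptions in the low-order digits of the scores, so that a function of the margin can read them. The negative results follow in Sections 4.2 and 4.3, and Theorem 3.4(b) is proved in Appendix A.

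We fix a prompt and write $D=D_y(\cdot|x)$. We represent a policy by a score $r$, with $\pi\propto\mu e^{r}$. If $y_w$ and $y_l$ are the winning and losing responses, the objective is $\mathbb E\,\ell(r(y_w)-r(y_l))$.

### 4.1 Construction of the loss

We may assume that $C\theta\log C$ is below a small absolute constant, since Theorem 3.2 is otherwise trivial for large $K$. In particular, $\theta$ is small and $C\theta\le1$.

The first step divides the responses at random between two equilibria. It is related to the sampling arguments for sparse strategies of Althöfer (1994) and Lipton and Young (1994).

**Lemma 4.1.** *Let $q$ be a positive distribution on $[k]$ with $\max_iq_i\le10\theta$, and let $M\in[-1,1]^{k\times k}$ be antisymmetric. There is $s\in\mathbb R^k$ with $\|s\|_\infty\le\log(3C/\theta)$ such that, for both $\tau\in\{\pm1\}$, the distribution $\pi_\tau\propto qe^{\tau s}$ satisfies*
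$$\pi_\tau\le6Cq,\qquad\max_{\nu\le Cq}\tau M(\nu,\pi_\tau)=O\big(\sqrt{C\theta\log C}\big).$$

*Proof.* By the minimax theorem there are distributions $\nu_\tau\le Cq$ with $\tau M(\nu,\nu_\tau)\le0$ for all distributions $\nu\le Cq$. They satisfy $\|\nu_\tau\|_2^2\le\sigma^2:=10C\theta$.

Let $\xi_1,\dots,\xi_k$ be independent uniform signs, and put $X^\tau_i=\sum_jM_{ij}\xi_j\nu_\tau(j)$. For $u>0$ we have $\mathbb Ee^{u|X_i^\tau|}\le2e^{u^2\sigma^2/2}$. For $\nu\le Cq$, Jensen's inequality gives
$$\exp\Big(u\sum_i\nu_i|X^\tau_i|\Big)\le C\sum_iq_ie^{u|X_i^\tau|}.$$
Taking the maximum over $\nu$, taking expectations and optimizing $u$ yields
$$\mathbb E\max_{\nu\le Cq}\sum_i\nu_i|X_i^\tau|\le\sigma\sqrt{2\log2C}.$$
Also $\mathbb E|\sum_j\xi_j\nu_\tau(j)|\le\sigma$. Summing over both signs, we can fix $\xi$ so that all four of these random quantities are at most $\varrho=2\sigma(1+\sqrt{2\log2C})\le\frac12$. Set
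$$s_i=\xi_i\log\Big(1+\frac{2\nu_{\xi_i}(i)}{\theta q_i}\Big).$$
Then $\|s\|_\infty\le\log(3C/\theta)$, and the measure $m_\tau=\theta qe^{\tau s}$ satisfies, coordinatewise,
$$0\le m_\tau-(1+\tau\xi)\nu_\tau\le\theta q.$$
Hence $m_\tau\le3Cq$, its total mass is at least $1-\varrho\ge\frac12$, and $\tau M(\nu,m_\tau)\le\varrho+\theta$ for all $\nu\le Cq$. Normalizing $m_\tau$ proves the lemma. ∎

For the second step, put $\gamma=1/\lceil\theta^{-4}\rceil$ and $T=4/\gamma$. A *code* $\mathbf c=(t,M,q)$ consists of:

- an integer $1\le t\le T$, which determines $k=4^t$;
- an antisymmetric $k\times k$ matrix $M$ with entries in $\gamma\mathbb Z\cap[-1,1]$;
- a distribution $q$ on $[k]$ whose entries are positive multiples of $\gamma/k$.

There are finitely many codes. Define $h_{\mathbf c}(i,i)=6$ and, for $i\ne j$,
$$h_{\mathbf c}(i,j)=(1-M_{ij})^2+\gamma t+\frac{\gamma^2}2\log\frac1{q_iq_j}.$$
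The diagonal value must be the same for all codes, because it will become $\ell(0)$. Since $\log(1/q_i)\le T\log4+\log(1/\gamma)\le7/\gamma$, we have $0\le h_{\mathbf c}\le9$.

For a labeling $\lambda:\mathcal Y\to[k]$, let $J(\mathbf c,\lambda)=\mathbb E\,h_{\mathbf c}(\lambda(y_w),\lambda(y_l))$. Let $J^\star$ be its minimum over codes and labelings. Write $p$ for the law of $\lambda(y)$ under $D$, and put $\chi=\sum_ip_i^2$ and $M_\lambda(y,y')=M_{\lambda(y)\lambda(y')}$. With norms in $L^2(D\times D)$, we have $\mathbb E(\omega-M_\lambda)^2=1-\|A\|^2+\|A-M_\lambda\|^2$. Separating the event $\lambda(y)=\lambda(y')$ therefore gives
$$J=1-\|A\|^2+\|A-M_\lambda\|^2+\gamma t+(5-\gamma t)\chi+\gamma^2\sum_ip_i(1-p_i)\log\frac1{q_i}.\tag{3}$$
The last term lies in $[0,7\gamma]$. The next lemma uses the energy-increment argument behind the weak regularity lemma of Frieze and Kannan (1999).

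**Lemma 4.2.** *We have $J^\star<4-\gamma^3$. If $J(\mathbf c,\lambda)\le J^\star+\gamma^3$, then:*

*(a) $\big|\mathbb E[f(y)g(y')(A-M_\lambda)(y,y')]\big|\le3\theta^2$ for all $f,g:\mathcal Y\to[0,1]$;*

*(b) $\|p-q\|_1\le7\theta$ and $\max_iq_i\le10\theta$.*

*Proof.* Take $t=1$, $M=0$, uniform $q$, and four classes of mass at most $\frac14+\theta$. Then $\chi\le\frac12$, so $J\le3.5+8\gamma<4-\gamma^3$. Any code with $t=T$ has $J\ge4$. Hence a near-minimizer $(\mathbf c,\lambda)$ has $t<T$.

Let $\lambda'$ split each class of $\lambda$ into at most four parts, and let $\chi'\le\chi$ be its collision probability. Let $A'$ be the conditional expectation of $A$ given $(\lambda'(y),\lambda'(y'))$. Form a code $(t+1,M',q')$ by rounding $A'$ antisymmetrically to $\gamma\mathbb Z$, with any admissible $q'$. By orthogonality,
$$\|A-M'_{\lambda'}\|^2\le\|A-A'\|^2+\gamma^2,\qquad\|A-M_\lambda\|^2=\|A-A'\|^2+\|A'-M_\lambda\|^2 .$$
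Comparing the two values of (3), and using $5-\gamma t\ge1$, we get
$$\|A'-M_\lambda\|^2+(\chi-\chi')\le\gamma^3+\gamma^2+8\gamma\le9\theta^4.\tag{4}$$

For (a), bilinearity lets us assume that $f$ and $g$ are indicators. Refine $\lambda$ by both of them. The expectation is unchanged when $A$ is replaced by $A'$, so (4) bounds it by $3\theta^2$.

For (b), a class of mass above $3\theta$ could be split into two parts of mass at least $\theta$. This would give $\chi-\chi'\ge2\theta^2$, contradicting (4). Hence $\chi\le\max_ip_i\le3\theta$.

Let $\bar p_i=p_i(1-p_i)/(1-\chi)$. This is the law of $\lambda(y)$ given $\lambda(y)\ne\lambda(y')$, so $\|\bar p-p\|_1\le2\chi\le6\theta$. Rounding up to positive multiples of $\gamma/k$ shows that some admissible $q''$ satisfies $q''\ge(1-\gamma)\bar p$. It has $\mathrm{KL}(\bar p\|q'')\le2\gamma$. Replacing $q$ by $q''$ in (3) shows that
$$\gamma^2(1-\chi)\big(\mathrm{KL}(\bar p\|q)-2\gamma\big)\le\gamma^3 .$$
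Thus $\mathrm{KL}(\bar p\|q)\le4\gamma$, and Pinsker's inequality gives $\|\bar p-q\|_1\le\sqrt{8\gamma}\le\theta$. Both claims in (b) follow. ∎

For the third step, we use a Sidon set, in which a nonzero difference identifies its two endpoints. For each code, let $\bar s^{\mathbf c}$ be the vector from Lemma 4.1 if $\max_iq_i\le10\theta$, and zero otherwise. Choose $s_i^{\mathbf c}$ within $\theta$ of $\bar s_i^{\mathbf c}$ so that all these numbers, over all $\mathbf c$ and $i$, are linearly independent over $\mathbb Q$. Let
$$V=\{s_i^{\mathbf c}-s_j^{\mathbf c}:\ \mathbf c\text{ a code},\ i,j\in[4^t]\}.$$
This finite set lies in $(-\mathfrak R,\mathfrak R)$, because $2\log(3C/\theta)+2\theta<5\log(1/\theta)$. The function $h(s_i^{\mathbf c}-s_j^{\mathbf c})=h_{\mathbf c}(i,j)$ is well defined on it.

Choose $\delta\in(0,\theta]$ so small that $|v_1-v_2-v_3|<3\delta$ forces $v_1=v_2+v_3$ for $v_1,v_2,v_3\in V$. Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$. Put $\zeta=\gamma^3/108$ and $B=5/\zeta^2$. Our loss is $\ell=\ell_0/B$, where
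$$\ell_0(z)=B-\sum_{v\in V}\big(B-h(v)\big)\,\psi\Big(\frac{z-v}\delta\Big).\tag{5}$$
The summands have disjoint supports, so $0\le\ell\le1$. Let $L_0(r)=\mathbb E\,\ell_0(r(y_w)-r(y_l))$. The score $r(y)=s^{\mathbf c}_{\lambda(y)}$ has $L_0(r)=J(\mathbf c,\lambda)$, so $\inf L_0\le J^\star$.

Every near-minimizer is essentially of this form, up to translation and reflection.

**Lemma 4.3.** *Suppose $L_0(r)\le J^\star+\gamma^3/2$. There are a code $\mathbf c=(t,M,q)$, a labeling $\lambda$, a sign $\tau$, a number $a$ and a set $G$ with $D(G)\ge1-3\zeta$ such that*
$$|r(y)-a-\tau s^{\mathbf c}_{\lambda(y)}|\le\delta\ \text{ on }G,\qquad J\big((t,\tau M,q),\lambda\big)\le J^\star+\gamma^3 .$$

*Proof.* Call a pair $(y,y')$ *valid* if $r(y)-r(y')$ is at distance less than $\delta$ from some $v(y,y')\in V$. This relation is symmetric. Invalid pairs cost $B$, so their probability is at most $5/B=\zeta^2$. Call $y$ *typical* if its invalid partners have mass at most $\zeta$. By Markov's inequality, typical responses have mass at least $1-\zeta$.

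Fix a typical $y_0$, and put $u(y)=v(y,y_0)$ where this is defined. By the choice of $\delta$,
$$v(y,y')=u(y)-u(y')\quad\text{whenever all three are defined.}\tag{6}$$

If $u$ vanishes on all typical responses in its domain, let $G$ consist of those responses. The first claim then holds with any code and a constant labeling.

Otherwise some typical $y_1$ has $u(y_1)=s_2-s_1\ne0$, where $s=s^{\mathbf c}$ for a code $\mathbf c$ and we have renamed two indices. The responses that are valid with both $y_0$ and $y_1$ have mass at least $1-2\zeta$. For each of them, (6) writes $s_2-s_1$ as the sum of $u(y)$ and another element of $V$. By linear independence, the only such decompositions are $(s_2-s_i)+(s_i-s_1)$, in either order, with $s_i$ in the same code. Therefore
$$u(y)=s_i-s_1\qquad\text{or}\qquad u(y)=s_2-s_i\qquad\text{for some }i.$$

Suppose $u(y)$ has only the first form and $u(y')$ only the second. Their difference is $s_i+s_j-s_1-s_2$ with $i,j\notin\{1,2\}$. This is not in $V$, so the pair is invalid. One of these two sets of responses thus has mass at most $\zeta$. Removing it leaves a set $G$ on which $u$ equals $\tau s_{\lambda(y)}$ plus a constant. This proves the first claim.

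Extend $\lambda$ arbitrarily outside $G$. Reflection exchanges the arguments of $h_{\mathbf c}$, and $h_{(t,M,q)}(j,i)=h_{(t,-M,q)}(i,j)$. So on $G\times G$ the sample loss is at least $h_{(t,\tau M,q)}(\lambda(y_w),\lambda(y_l))$. This follows from (6) for valid pairs, and from $B\ge9$ for invalid ones. The remaining pairs have probability at most $6\zeta$. Hence $J\le L_0(r)+54\zeta=L_0(r)+\gamma^3/2$. ∎

**Proof of Theorem 3.2.** Let $\epsilon_0=\gamma^3/(2B)=\Omega(\theta^{36})$, and consider a prompt at which the excess loss of $\pi$ is at most $\epsilon_0$. Apply Lemma 4.3, and then apply Lemma 4.2 to $(t,\tau M,q)$ and $\lambda$. In particular $\max_iq_i\le10\theta$, so Lemma 4.1 applies to $\pi_\tau\propto qe^{\tau\bar s^{\mathbf c}}$.

Put $f=\pi_\tau/q\le6C$ and $m(y)=D(y)f_{\lambda(y)}$. The image of $m$ under $\lambda$ is $pf$, and $\|pf-\pi_\tau\|_1\le42C\theta$. So $m$ has total mass $1+O(C\theta)$.

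Some multiple $\tilde m$ of $\pi\propto De^r$ is within a factor $e^{2\theta}$ of $m$ on $G$. The margin bound then gives $\tilde m\le6Ce^{2\theta+\mathfrak R}D=O(C\theta^{-5})D$ everywhere. Since $D(G^c)\le\theta^{12}$, we obtain $\|\tilde m-m\|_1=O(C\theta)$, and hence $\|\pi-m\|_1=O(C\theta)$.

Let $\nu\le CD$, and let $\bar\nu\le Cp$ be its image under $\lambda$. Lemma 4.2(a) gives
$$A(\nu,\pi)\le\tau M(\bar\nu,pf)+18C^2\theta^2+O(C\theta)\le\tau M(\bar\nu,\pi_\tau)+O(C\theta).$$
Truncating $\bar\nu$ at $Cq$ removes mass at most $7C\theta$, which can be put back at coordinates with room. Thus $\bar\nu$ is within $O(C\theta)$ in $\ell_1$ of a distribution bounded by $Cq$. Lemma 4.1 now gives $A(\nu,\pi)=O(\sqrt{C\theta\log C})$.

Finally, $\Pi_{\mathfrak R}$ is a product over prompts, so the per-prompt excess losses average to at most $\epsilon$. Prompts with excess loss above $\epsilon_0$ have probability at most $\epsilon/\epsilon_0$, and exploitability there is at most 1. ∎

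### 4.2 The cost of the symmetry

We build a game in which a small set of atoms is needed under both $A$ and $-A$. A policy and its mirror cannot both spread enough mass evenly over this set, and an opponent can exploit the unevenness.

**Proof of Theorem 3.3.** Let $m=\lfloor\log_2C\rfloor-1$. Let $b$ be the least odd integer that is at least $1/(C\theta m)$, and put $n=mb$. Take $9n$ responses of mass $1/(Cn)\le\theta$. The remaining responses form a set $N$ of mass $1-9/C\ge\frac12$. Divide this mass equally among types $\xi\in\{\pm1\}^n$, and split each type into copies of mass at most $\theta$.

Normalize $\mu$ to sum to one. Among the first $9n$ responses, let $P$ consist of the $n$ with smallest $\mu$, and let $Q$ be the others. Identify $P$ with $[n]$. Then $\mu(i)\le1/(8n)$ on $P$. Write $\bar\xi=\frac1n\sum_i\xi_i$. For $i\in P$ and $j\in Q$, set
$$A(i,\xi)=\tfrac12-\tfrac14(\xi_i-\bar\xi),\qquad A(\xi,j)=\tfrac12,\qquad A(j,i)=\tfrac12,$$
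and let $A=0$ within each of $P$, $Q$ and $N$.

Take any positive policy $\pi$. Let $\Delta$ be the larger of the exploitability of $\pi$ under $A$ and that of $\pi^\dagger$ under $-A$. By (2), it suffices to bound $\Delta$ from below. We may assume $\Delta\le1/32$.

The opponents $D(\cdot|P)$, $D(\cdot|N)$ and $D(\cdot|Q)$ are covered. Their payoffs under $A$ against a policy $\rho$ are
$$\tfrac12(\rho(N)-\rho(Q)),\qquad\tfrac12(\rho(Q)-\rho(P)),\qquad\tfrac12(\rho(P)-\rho(N)).$$
These sum to zero. For $\rho\in\{\pi,\pi^\dagger\}$, each therefore has absolute value at most $2\Delta$. It follows that $\rho(P)\ge(1-8\Delta)/3\ge\frac14$.

By Cauchy–Schwarz, $\sum\mu^2/\pi\ge1$, and so $\pi\pi^\dagger\le\mu^2$. One of the two policies is thus at most $1/(8n)$ on at least half of $P$. Call it $\rho$, and let $\tau A$ be its game. The deviations $d_i=\rho(i)-\rho(P)/n$ sum to zero, and their negative parts sum to at least $1/16$. Hence $\|d\|_1\ge1/8$.

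Split $[n]$ into $m$ blocks of size $b$, and set $\operatorname{sgn}0=1$. Let $\nu$ be $D$ conditioned on $N$ and on the event that the sum of $\tau\operatorname{sgn}(d_i)\xi_i$ is positive in every block. This event has mass at least $2^{-m-1}\ge1/C$, so $\nu$ is covered. If $S_b$ is a sum of $b$ uniform signs, then Hölder's inequality gives
$$\mathbb E_\nu[\tau\operatorname{sgn}(d_i)\xi_i]=\frac{\mathbb E|S_b|}b\ge\frac{(\mathbb ES_b^2)^{3/2}}{b\,(\mathbb ES_b^4)^{1/2}}\ge\frac1{\sqrt{3b}}.$$
Since $A(\xi,\rho)=\frac12(\rho(Q)-\rho(P))+\frac14\sum_i\xi_id_i$, we conclude that
$$\Delta\ge\tau A(\nu,\rho)\ge-2\Delta+\frac1{32\sqrt{3b}}.$$
The theorem follows from $b\le2+1/(C\theta m)$. ∎

### 4.3 The cost of convexity

For a convex loss, stationarity certifies optimality. We can therefore choose a bad policy first, and then find preferences that make it stationary. We use the following form of the circulation theorem of Hoffman (1960).

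> Suppose $u_{ij}+u_{ji}\ge0$ for $i\neq j$, and $\sum_ib_i=0$. There is an antisymmetric $g$ with $g_{ij}\le u_{ij}$ for $i\ne j$ and $\sum_jg_{ij}=b_i$ if and only if $\sum_{i\in S}b_i\le\sum_{i\in S,j\notin S}u_{ij}$ for every set $S$.

**Proof of Theorem 3.4(a).** Let $H=2\lceil\log C\rceil$, and choose a rational $\alpha\in[H^2/C,\,2H^2/C]$. For large $C$ we have $\alpha\le\frac12$. Form groups $0,1,\dots,H$ with masses proportional to $w_0=\alpha$ and $w_j=j$ for $j\ge1$. Split all groups into responses of one common mass, at most $\theta$. Group 0 has mass at least $1/C$, and the opponent will be uniform on it. Let $\eta_{ij}=1-\eta_{ji}$ be the probability that group $i$ beats group $j$.

*Step 1: a degenerate case.* Suppose $\ell(z)\ge\ell(0)$ for all $z\ge0$. Let group 0 beat each other group with probability $1-1/C$, and let all other comparisons be ties. The function $U(z)=(1-1/C)\ell(z)+\ell(-z)/C$ attains its minimum, since it is constant, coercive, or defined on a compact interval. By convexity, $U(z)\ge U(0)$ for $z\ge0$, so it has a minimizer $z\le0$.

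Give group 0 the score $z$ and the other groups the score 0. This minimizes the conditional loss of every pair. The win rate against group 0 is at most $\alpha+1/C$, as required.

From now on, assume $\ell(z)<\ell(0)$ for some $z>0$. Until Step 5, assume also that $\ell$ is differentiable on all of $\mathbb R$. Then $\phi=-\ell'$ is continuous and nonincreasing, and $\phi(0)>0$.

We use the scores $r_j=-jz$ for some $z\in[0,1]$. They minimize the loss if
$$\sum_{j=0}^Hw_jF_{ij}=0\ \text{ for all }i,\qquad F_{ij}=\eta_{ij}\phi(r_i-r_j)-\eta_{ji}\phi(r_j-r_i).\tag{7}$$
The matrix $F$ is antisymmetric. For $i\neq j$, the choice of $\eta_{ij}$ lets $F_{ij}$ take any value between $\phi(r_i-r_j)$ and $-\phi(r_j-r_i)$.

*Step 2: balancing group 0.* We choose $z$ and $f_j=F_{0j}$ so that $\sum_{j=1}^Hjf_j=0$.

- If $\sum_jj\phi(j)\le0$, take $z\in(0,1]$ with $\sum_jj\phi(jz)=0$, and put $f_j=\phi(jz)$.
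- Otherwise take $z=1$. Put $f_j=\phi(j)$ for $j\le H/2$, and $f_j=\min\{\phi(j),u\}$ for $j>H/2$. The sum $\sum_jjf_j$ is positive at $u=\phi(0)$ and negative at $u=-\phi(0)$, so it vanishes at some $u$ between them. These values of $f_j$ are attainable, because $-\phi(-j)\le-\phi(0)\le u$.

In both cases $f_j$ is nonincreasing in $j$, and $f_j\le\phi(jz)$. We take $\eta_{0j}=1$ whenever equality holds. Since $\sum_jw_je^{r_j}\ge1/e$, the win rate of the policy against group 0 is at most
$$e\alpha+e\sum_{H/2<j\le H}je^{-j}=O(\log^2C/C).\tag{8}$$

*Step 3: reduction to initial segments.* The remaining equations in (7) read $\sum_{j\ge1}ijF_{ij}=\alpha if_i$. Apply Hoffman's theorem with $u_{ij}=ij\max\{\phi(r_i-r_j),-\phi(r_j-r_i)\}$. It suffices to prove that
$$\Gamma(x)=\sum_{i,j=1}^Hix_i\cdot j(1-x_j)\,\phi((j-i)z)-\alpha\sum_{i=1}^Hix_if_i\ \ge\ 0\qquad\text{for all }x\in\{0,1\}^H .$$

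Replace $x$ by the vector $(1,\dots,1,x_a,0,\dots,0)\in[0,1]^H$ with the same value of $\sum_iix_i$. This moves the measure $(ix_i)$ to smaller indices and the measure $(j(1-x_j))$ to larger ones. Since $\phi$ and $f$ are nonincreasing, $\Gamma$ does not increase. Moreover, $\Gamma$ is concave in $x_a$, because $\phi(0)>0$. So we need only consider indicators of $\{1,\dots,a\}$. The cases $a=0$ and $a=H$ give $\Gamma=0$.

*Step 4: checking the segments.* Let $1\le a<H$. Grouping pairs by $d=j-i$ and using $\phi(dz)\ge f_d$, we have
$$\Gamma\ge\sum_{d=1}^Hd\,\big(k_d-\alpha\mathbf 1\{d\le a\}\big)f_d,\qquad k_d=\frac1d\sum_{i:\ 1\le i\le a<i+d\le H}i(i+d).$$
We claim that $k_d-\alpha\mathbf 1\{d\le a\}$ is nonincreasing. To compare $d$ with $d+1$, consider three cases.

- If $d<\min\{a,H-a\}$, the formula $k_d=a(a+1)-(d^2-1)/6$ holds at both $d$ and $d+1$.
- If $H-a\le d<a$, the formula $k_d=\sum_{j=a+1}^Hj(j/d-1)$ holds at both.
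- If $d\ge a$, the formula $k_d=\sum_{i=1}^{\min\{a,H-d\}}i(1+i/d)$ holds at both.

Each formula is nonincreasing in $d$. It remains to check that $k_a-k_{a+1}\ge\alpha$. If $2a<H$, this difference is $(2a+1)/6\ge\frac12$. Otherwise the term $i=H-a$, which is at least 1, disappears from the sum. This proves the claim.

Chebyshev's sum inequality with weights $d$, together with $\sum_ddf_d=0$, now gives $\Gamma\ge0$. So there are preferences for which (7) holds.

*Step 5: general convex losses.* The Moreau envelopes $\ell_n(z)=\min_{|u|\le\mathfrak R}\{\ell(u)+n(z-u)^2\}$ are convex and differentiable on $\mathbb R$. They increase to $\ell$ on its domain and to $\infty$ outside it. For large $n$ they satisfy $\ell_n'(0)<0$.

Steps 2–4 give preferences $\eta^n$ and minimizers $r^n$ in a fixed compact set. Pass to a subsequence converging to $(\eta,r)$. Writing $L_n$ for the objective with loss $\ell_n$, we have, for $k\le n$ and every feasible $r'$,
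$$L_k(r^n;\eta^n)\le L_n(r^n;\eta^n)\le L_n(r';\eta^n)\le L(r';\eta^n).$$
Letting $n\to\infty$ and then $k\to\infty$ shows that $r$ is feasible and minimizes $L(\cdot\,;\eta)$. The bound (8) passes to the limit. ∎

## 5 Discussion

Scalar scores and fixed data do not by themselves prevent an offline objective from producing approximate Nash policies. Up to a constant factor in the gap, the only obstruction common to all losses is the mirror symmetry (2), and its cost vanishes as the data become diffuse. Convexity has a much larger cost, which diffuse data do not reduce.

Theorem 3.2 describes what the objective can express, and does not give a training method. The loss (5) has a number of wells that is doubly exponential in a power of $1/\theta$, and we do not claim that it can be minimized efficiently. We leave open the best guarantee for nonincreasing, nonconvex losses. We also leave open whether a cross-entropy regularizer, which is not invariant under the mirror map, lets convex losses improve on $\log^2C/C$.

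## References

- Agarwal, Dann, Marinov (2025). Design considerations in offline preference-based RL. arXiv:2502.06861.
- Althöfer (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*
- An, Nakshbandi, Du (2026). Differential voting: Loss functions for axiomatically diverse aggregation of heterogeneous preferences. arXiv:2601.18824.
- Azar et al. (2024). A general theoretical paradigm to understand learning from human preferences. AISTATS.
- Calandriello et al. (2024). Human alignment of large language models through online preference optimisation. ICML.
- Chen, He, Jordan, Yao (2026). How sampling shapes LLM alignment. arXiv:2602.12180.
- Duchi, Mackey, Jordan (2010). On the consistency of ranking algorithms. ICML.
- Dudík, Hofmann, Schapire, Slivkins, Zoghi (2015). Contextual dueling bandits. COLT.
- Frieze, Kannan (1999). Quick approximation to matrices and applications. *Combinatorica*.
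- Ge et al. (2024). Axioms for AI alignment from human feedback. NeurIPS.
- Gölz, Haghtalab, Yang (2025). Distortion of AI alignment: Does preference optimization optimize for preferences?
- Hoffman (1960). Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proc. Sympos. Appl. Math.* 10.
- Hollender, Kraiczy (2026). Enforcing axioms for AI alignment under loss-based rules. arXiv:2611.13369.
- Holliday, Lesnikowski, Maura-Rivero (2026). An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. arXiv:2611.39371.
- Huang et al. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- Lanctot et al. (2024). Soft Condorcet optimization for ranking of general agents. arXiv:2411.00119.
- Lipton, Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. STOC.
- Mitchell (2023). A note on DPO with noisy preferences and relationship to IPO.
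- Munos et al. (2024). Nash learning from human feedback. ICML.
- Rafailov et al. (2023). Direct preference optimization. NeurIPS.
- Siththaranjan, Laidlaw, Hadfield-Menell (2024). Distributional preference learning. arXiv:2312.08358.
- Swamy, Dann, Kidambi, Wu, Agarwal (2024). A minimaximalist approach to reinforcement learning from human feedback. arXiv:2401.04056.
- Tang et al. (2024). Generalized preference optimization. arXiv:2402.05749.
- Zhao et al. (2023). SLiC-HF: Sequence likelihood calibration with human feedback.

## A From label smoothing to the optimal convex rate

We prove Theorem 3.4(b) for each prompt separately. Take $C$ large enough that $\kappa\le\frac14$. The loss is coercive and strictly convex, so it has a minimizer $r$, unique up to translation.

Let $\sigma(u)=1/(1+e^{-u})$ and $\Psi(a)=\mathbb E_{y\sim D}\,\sigma(r(y)-a)$. Let $\beta(y)$ be the probability that $y$ loses to a draw from $D$. The first-order conditions are
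$$\Psi(r(y))=\kappa+(1-2\kappa)\beta(y)\qquad\text{for all }y.\tag{9}$$

**Every response keeps some weight.** Let $a$ lie between the extreme scores, and not be a score itself. Put
$$F=D(r<a),\qquad g_-=\mathbb E[e^{r-a};\,r<a],\qquad g_+=\mathbb E[e^{a-r};\,r>a].$$
Sum (9) over $\{r>a\}$ with weights $D$. Pairs inside this set contribute equally to the two sides. For the other pairs, $\sigma(u)\le e^u$ gives
$$g_-g_+\ge\kappa F(1-F).$$
Since $g_-\le F$ and $g_+\le1-F$, this also gives $g_-+g_+\ge\kappa$.

Let $G$ be the distribution function of $r(y)$ plus an independent standard Laplace variable. At the point $a$, we have $G=F+(g_+-g_-)/2$ and $G'=(g_++g_-)/2\ge\kappa/2$. Therefore
$$G(1-G)\le F(1-F)+G'\le (G')^2/\kappa+G'\le3(G')^2/\kappa .$$
Integrate $G'/\sqrt{G(1-G)}\ge\sqrt{\kappa/3}$ between the extreme scores, and use $\int_0^1du/\sqrt{u(1-u)}<3.15$. This gives
$$r_{\max}-r_{\min}\le3.15\sqrt{3/\kappa}\le\tfrac12\log C.$$
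Hence $\pi\ge C^{-1/2}D$.

**Responses that rarely lose gain weight.** Let $S=\{y:\beta(y)\le0.4\kappa\}$. By (9), $\Psi(r_{\max})\ge\kappa$. For $u\le0$ we have $\sigma(u+1)/\sigma(u)\ge2e/(1+e)>1.4$, and so $\Psi(r_{\max}-1)>1.4\kappa$.

Now let $y\in S$. By (9), $\Psi(r(y))\le1.4\kappa$. As $\Psi$ is decreasing, it follows that $r(y)>r_{\max}-1$ and
$$\mathbb E\,e^{r-r_{\max}}\le2\Psi(r_{\max})\le2.8\kappa.$$
Thus $\pi(y)\ge D(y)/(8\kappa)$.

**The win rate.** Let $\nu\le CD$. If $\nu(S)\ge\frac12$, then $\pi\ge\nu\mathbf 1_S/(8\kappa C)$. So $\pi$ beats $\nu$ with probability at least
$$\frac{\nu(S)^2}{16\kappa C}\ge\frac1{64\kappa C}.$$
Otherwise $D$ beats $\nu$ with probability at least $0.2\kappa$, and $\pi$ does so with probability at least $0.2\kappa C^{-1/2}$. Both bounds are $\Omega(\log^2C/C)$. ∎
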